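# Reward Plateaus and the Sharp Regularity of Distributional Hamilton-Jacobi-Bellman Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributional Hamilton-Jacobi-Bellman (HJB) equation describes the law of the return of an agent acting in continuous time. Its known derivation assumes that this unknown law has a density and a twice differentiable distribution function. We remove both assumptions and show that the return distribution function is the only weak solution of the equation. We then determine how smooth the solution is. For a class of dynamics that includes uniformly elliptic Itô diffusions, and for every bounded measurable reward, the local Hölder exponent of the distribution function at the return $z$ is at least $\lambda(\beta z)/\beta$. Here $\beta$ is the discount rate and $\lambda(c)$ is the rate at which the agent escapes from the level set $\{r=c\}$ of the reward. Equality holds at every $z$, for all discount factors outside a set of Hausdorff dimension zero. Consequently, the equation holds pointwise away from finitely many returns, and the return has no singular part except on trajectories whose reward is constant.

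## 1 Introduction

In continuous-time reinforcement learning, the distribution function $F(x,z)$ of the return earned by a fixed policy from a state $x$ is governed by the *distributional HJB equation*

$$
(\mathscr LF(\cdot,z))(x)-\big(r(x)+z\log\gamma\big)\,\partial_zF(x,z)=0. \tag{1}
$$

Here $\mathscr L$ generates the state process, $r$ is the reward and $\gamma$ is the discount factor. Wiltzer, Meger and Bellemare (2022, Theorem 2) derive (1) under two hypotheses:

- **(D)** every return distribution has a density;
- **(S)** $F$ is twice differentiable, with continuous second derivatives, almost everywhere.

The approximation theory of Alhosh, Wiltzer and Meger (2025) keeps both hypotheses. Since they concern the unknown, they cannot be read off from the environment.

This paper derives the regularity of $F$ from the dynamics and the reward. The difficulty is that (1) has no diffusion in $z$. Hörmander's theorem (1967) applies when the data are smooth and satisfy a bracket condition, which excludes sparse and discontinuous rewards. Kardaras and Robertson (2017) obtain a unique classical solution of an analogous equation, but they require the discount itself to carry nondegenerate Brownian noise. For undiscounted integrals of a $C^1$ function of Brownian motion, Kiselev and Zlatoš (2006) use Malliavin calculus to trace atoms to the plateaus of that function. The closest precedent for our exponent is the work of Bakhtin, Hurth and Mattingly (2015) on scalar ODEs switched by a finite Markov chain. Their invariant densities are smooth off the critical points, and their behavior at those points depends on the ratio of a switching rate to a contraction rate. By time reversal, this covers much of the finite-state case below.

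**A characterization without regularity assumptions.** We first show that (1), integrated in $z$ alone, holds for every Feller-Dynkin process and every bounded measurable reward, and that it has no other solution. This step is elementary and rests on the classical recursion for the moments of the return (cf. Sobel, 1982).

**The exact regularity exponent.** Our main result computes the local smoothness of $F$ in $z$ when the dynamics are coercive. The reward is only measurable, the state space may have any dimension, and the process need not be reversible. The compactness argument is in the spirit of Constantin, Kiselev, Ryzhik and Zlatoš (2008), where eigenfunctions of finite energy are the obstruction to enhanced dissipation. The threshold arises as it does in radial point estimates (Melrose, 1994). We prove sharpness by continuing the solution to complex discount rates.

**Densities and classical solutions.** Finally, we obtain a necessary and sufficient condition for (D) under coercive dynamics, and we prove (S) for elliptic diffusions with piecewise Hölder drift and reward.

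## 2 Setting

This section fixes the probabilistic model and the condition on the dynamics under which we study regularity. The policy is fixed and is left out of the notation.

### 2.1 Continuous-time reinforcement learning

Let $\mathcal X$ be a compact metric space and $\mathcal O\subseteq\mathcal X$ a nonempty open set. States outside $\mathcal O$ are *terminal*, and we allow $\mathcal O=\mathcal X$. The state $(X_t)_{t\ge0}$ is a right-continuous Markov process with Borel transition semigroup $(P_t)$, frozen at its exit time $T\le\infty$ from $\mathcal O$. Any Feller-Dynkin process stopped at $T$ qualifies. The reward $r:\mathcal X\to\mathbb R$ is bounded and Borel, and it vanishes on terminal states.

For $\gamma\in(0,1)$, put $\beta=-\log\gamma$ and

$$
G_t=\int_t^\infty e^{-\beta(\tau-t)}r(X_\tau)\,d\tau,\qquad G=G_0 .
$$

The *return distribution function* $\eta$ assigns to $x$ the law of $G$ under $\mathsf P_x$, and $F(x,z)=\mathsf P_x(G\le z)$. We also use the conditional backward return process of Wiltzer et al. (2022),

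$$
\overleftarrow G_t(z)=e^{\beta t}\Big(z-\int_0^te^{-\beta\tau}r(X_\tau)\,d\tau\Big).
$$

It is adapted, it is affine and increasing in $z$, and $G_t=\overleftarrow G_t(G)$.

For bounded Borel functions $u$ and $g$, we write $\mathscr Lu=g$ if $P_tu(x)-u(x)=\int_0^tP_\tau g(x)\,d\tau$ for all $x$ and $t$. This relation extends the infinitesimal generator and is preserved under bounded pointwise limits.

### 2.2 Coercive dynamics

Let $Q_tf(x)=\mathbf E_x[f(X_t);\,t<T]$ be the killed semigroup.

**Assumption 1 (Coercivity).** There are a finite Borel measure $m$ on $\mathcal O$, a Hilbert space $\mathcal V$ embedded densely and compactly in $\mathcal H=L^2(m;\mathbb C)$, and a bounded sesquilinear form $\mathcal E$ on $\mathcal V$ with the following properties.

1. For some $\kappa>0$ and $\omega\ge0$, $\operatorname{Re}\mathcal E(u,u)\ge\kappa\|u\|_{\mathcal V}^2-\omega\|u\|^2$.
2. On $\mathcal H$ we have $Q_t=e^{-tA}$, where $A$ is the operator associated with $\mathcal E$.
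3. For each $t>0$ there is $C_t$ such that $Q_t|f|(x)\le C_t\|f\|$ for all $x\in\mathcal O$ and all Borel $f$.

Here $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $\mathcal H$. The assumption involves neither the reward nor the return.

The principal example is an *elliptic diffusion*. By this we mean

$$
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dB_t, \tag{2}
$$

where $\mu$ is bounded and Borel, $\sigma$ is bounded and Lipschitz, and $\sigma\sigma^\top$ is uniformly positive definite, stopped on leaving an arbitrary bounded open set $\mathcal O\subset\mathbb R^d$. Appendix B.2 verifies Assumption 1 in this case. The assumption also holds for such diffusions on a torus and for all finite Markov chains.

## 3 Solutions of Distributional HJB Equations

We begin with a notion of solution that is always available, and then determine when it can be strengthened. All proofs are given in Appendix A.

### 3.1 A Characterization Without Regularity Assumptions

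**Definition 1 (Weak Solution).** Let $\tilde\eta$ be a Borel probability kernel from $\mathcal X$ to a bounded interval, with distribution functions $\tilde F(x,\cdot)$. It is a *weak solution* of (1) if, for every $\varphi\in C_c^\infty(\mathbb R)$,

$$
\mathscr L\int\tilde F(\cdot,z)\varphi(z)\,dz=\int\big(r(\cdot)-\beta z\big)\varphi(z)\,\tilde\eta(\cdot,dz). \tag{3}
$$

**Theorem 1 (Existence and Uniqueness).** *In the setting of §2.1, with no further assumption, $\eta$ is the unique weak solution of (1).*

### 3.2 Reward Plateaus

An agent that earns the reward $c$ until time $t$ has a return within $O(e^{-\beta t})$ of $c/\beta$. If this happens with probability about $e^{-\lambda t}$, then an interval of length $\varepsilon$ around $c/\beta$ has mass at least about $\varepsilon^{\lambda/\beta}$. We will show that this is the only source of singularities.

**Definition 2 (Escape Rate).** For $c\in\mathbb R$, let

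$$
p_c(t)=\sup_{x\in\mathcal X}\mathsf P_x\big(r(X_\tau)=c\text{ for a.e. }\tau\le t\big),\qquad
\lambda(c)=-\lim_{t\to\infty}\frac{\log p_c(t)}t\in[0,\infty].
$$

The limit exists because $p_c$ is submultiplicative, and it does not depend on $\gamma$. Lemma 1 identifies it, for $c\ne0$, with the principal Dirichlet eigenvalue of the set $\{r=c\}$.

**Definition 3 (Regularity Exponent).** Let $\alpha(z)\in[0,\infty]$ be the supremum of the non-integers $s>0$ such that $\sup_{x\in\mathcal X}\|F(x,\cdot)\|_{C^s(J)}<\infty$ for some open interval $J\ni z$. If there is no such $s$, let $\alpha(z)=0$. Here $C^s$ denotes the Hölder space $C^{\lfloor s\rfloor,\,s-\lfloor s\rfloor}$.

**Theorem 2 (Sharp Regularity).** *Let Assumption 1 hold, and let $r$ be any bounded Borel reward.*

**(a)** *For each $L<\infty$, only finitely many $c$ satisfy $\lambda(c)\le L$.*

**(b)** *For every $\gamma\in(0,1)$ and every $z\in\mathbb R$,*

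$$
\alpha(z)\ \ge\ \frac{\lambda(\beta z)}{\beta}. \tag{4}
$$

**(c)** *Equality holds in (4) if $\lambda(\beta z)<\beta$, or if $\beta z\in\{\inf r,\sup r\}$.*

**(d)** *There is a set $\Gamma\subset(0,1)$ of Hausdorff dimension zero, depending only on the dynamics and the reward, such that for $\gamma\notin\Gamma$ equality holds in (4) at every $z\in\mathbb R$.*

Thus, for every $k$, the functions $F(x,\cdot)$ are $C^k$ outside a finite set that does not depend on $x$. They are $C^\infty$ on $\mathbb R$ when $\lambda\equiv\infty$. Section 4 shows that the exceptional set $\Gamma$ cannot be removed.

### 3.3 Densities and Classical Solutions

Let $\mathcal Z_k=\{z:\lambda(\beta z)\le k\beta\}$. These sets are finite by Theorem 2(a).

**Corollary 1 (The Pointwise Distributional HJB Equation).** *Let Assumption 1 hold. Then $F(x,\cdot)$ is $C^1$ off $\mathcal Z_1$, and (1) holds for every $x\in\mathcal X$ and every $z\notin\mathcal Z_1$. The singular part of $\eta(x)$ is*

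$$
\sum_{z\in\mathcal Z_1}\mathsf P_x\big(r(X_t)=\beta z\text{ for a.e. }t\ge0\big)\,\delta_z .
$$

*In particular, $\eta(x)$ has a density if and only if the event that $t\mapsto r(X_t)$ is a.e. constant on $[0,\infty)$ has $\mathsf P_x$-probability zero.*

**Corollary 2 (Elliptic Diffusions).** *For an elliptic diffusion (2), $\eta(x)$ is absolutely continuous apart from a possible atom at $0$. Suppose that $\mu$ and $r$ are locally Hölder on an open set $\mathcal U\subseteq\mathcal O$. Then $\partial_zF$, $\nabla_xF$ and $\nabla_x^2F$ exist and are continuous on $\mathcal U\times(\mathbb R\setminus\mathcal Z_1)$, where*

$$
\langle\nabla_xF,\mu\rangle+\tfrac12\operatorname{Tr}\big(\sigma^\top\nabla_x^2F\,\sigma\big)-(r+z\log\gamma)\,\partial_zF=0 .
$$

*Moreover, $F$ is $C^2$ on $\mathcal U\times(\mathbb R\setminus\mathcal Z_2)$. Hence (S) holds on $\mathcal O\times\mathbb R$ whenever $\mathcal U$ has full measure in $\mathcal O$.*

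## 4 A Demonstration by Examples

We illustrate Theorem 2 and its limits in four environments without terminal states.

**A smooth reward with a singular return.** Let $X$ be Brownian motion on a circle. Let $r$ be smooth, with maximum $1$ attained exactly on a proper arc of length $\ell$, and with all other level sets finite. Then $\lambda(1)=\pi^2/(2\ell^2)$, and $\lambda=\infty$ elsewhere. So $F(x,\cdot)$ is smooth off $1/\beta$, and $\alpha(1/\beta)=\pi^2/(2\ell^2\beta)$ for every $\gamma$. When $\beta>\pi^2/(2\ell^2)$, the return densities admit no uniform bound, although all the data are smooth.

**A nowhere continuous reward with a smooth return.** With the same dynamics, let $r$ be the indicator of a Borel set such that both it and its complement have positive measure in every arc. Functions in $\mathcal V=H^1$ are continuous, so no nonzero one vanishes a.e. off a level set of $r$. By Lemma 1, applied to $r+1$, we get $\lambda\equiv\infty$. Every return distribution therefore has a $C^\infty$ density.

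**Exceptional discount factors.** Let a chain leave the state $0$ at rate $q$ for one of two absorbing states $\pm1$, chosen uniformly, and let $r(x)=x$. Then $\lambda(0)=q$, and

$$
F(0,z)=\tfrac12+\tfrac12\operatorname{sgn}(z)\,|\beta z|^{q/\beta},\qquad|z|\le1/\beta .
$$

Thus $\alpha(0)=q/\beta$ unless $q/\beta$ is an odd integer, in which case $\alpha(0)=\infty$. The set $\Gamma$ is necessarily infinite here.

**Smooth transition densities do not suffice.** On the two-dimensional torus, let $dX^1_t=dB_t$ and $dX^2_t=\sin X^1_t\,dt$. This process has smooth transition densities by Hörmander's theorem. The reward $r(x)=\beta\sin x_2-\sin x_1\cos x_2$ has null level sets, so $\lambda\equiv\infty$. However, $e^{-\beta t}r(X_t)=-\frac d{dt}(e^{-\beta t}\sin X_t^2)$, so $G=\sin X_0^2$ is deterministic. Assumption 1 therefore cannot be reduced to its third condition.

## 5 Conclusion

The distributional HJB equation determines the return distribution function without any regularity hypothesis. Under coercive dynamics, the smoothness of its solution in the return variable is governed by how quickly the agent leaves each level set of the reward, relative to the discount rate. For degenerate dynamics we have proved only Theorem 1. The last example shows that a regularity theory in that case would need a broader notion of plateau.

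## Appendix A. Proofs

Appendix B.1 states the standard results (T1)–(T4) used below. Forms are linear in their first argument. We write $\hat u(\xi)=\int e^{-i\xi y}u(y)\,dy$ and $\langle\xi\rangle=(1+\xi^2)^{1/2}$.

### A.1 Proof of Theorem 1

Let $\Phi(z)=\int_z^\infty\varphi$, so that $\int F(x,z)\varphi(z)\,dz=\mathbf E_x\Phi(G)$. The path $t\mapsto G_t$ is absolutely continuous, with derivative $\beta G_t-r(X_t)$. Therefore

$$
\Phi(G_t)-\Phi(G_0)=\int_0^t\big(r(X_\tau)-\beta G_\tau\big)\varphi(G_\tau)\,d\tau .
$$

Given the past at time $\tau$, the law of $G_\tau$ is $\eta(X_\tau)$. Taking expectations gives (3).

Conversely, let $\tilde\eta$ be a weak solution, with moments $M_k(x)=\int z^k\tilde\eta(x,dz)$. For $k\ge1$, choose $\varphi(z)=-kz^{k-1}$ on an interval carrying $\tilde\eta$. Then $\int\tilde F\varphi\,dz$ differs from $M_k$ by a constant, and (3) reads $\mathscr LM_k=k\beta M_k-krM_{k-1}$. Integrating the derivative of $e^{-k\beta t}P_tM_k(x)$ yields

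$$
M_k=k\int_0^\infty e^{-k\beta t}P_t(rM_{k-1})\,dt,\qquad M_0=1. \tag{5}
$$

This determines every moment, and moments determine a compactly supported law. ∎

### A.2 The Spectrum of a Plateau

Assumption 1 holds from now on. We regard $A$ also as a bounded map from $\mathcal V$ to its antidual $\mathcal V^*$, whose norm is $\|\cdot\|_*$. For $c\ne0$, let

$$
\mathcal V_c=\{u\in\mathcal V:(r-c)u=0\ \ m\text{-a.e.}\}.
$$

Let $\mathcal H_c$ be its closure in $\mathcal H$, let $\Pi_c$ be the orthogonal projection onto $\mathcal H_c$, and let $A_c$ be the operator on $\mathcal H_c$ associated with the restriction of $\mathcal E$ to $\mathcal V_c$. We use the convention $\inf\emptyset=\infty$.

**Lemma 1.** *For $c\neq0$, we have $\lambda(c)=\inf\operatorname{Re}\operatorname{spec}A_c$. If $\lambda(c)<\infty$, then every eigenvalue $\nu\ne\lambda(c)$ of $A_c$ has $\operatorname{Re}\nu>\lambda(c)$, and*

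$$
\int\mathsf P_x\big(|\beta G-c|\le\varepsilon\big)\,m(dx)\ \ge\ \varepsilon^{\lambda(c)/\beta+o(1)}\qquad(\varepsilon\downarrow0). \tag{6}
$$

*Proof.* Consider the positive semigroup

$$
S_tf(x)=\mathbf E_x\big[f(X_t);\ t<T,\ r(X_\tau)=c\text{ for a.e. }\tau\le t\big].
$$

We identify it by the usual penalization argument. For $p>\omega$ and $f\in\mathcal H$, let $u_n=(p+A+n\mathbf 1_{\{r\ne c\}})^{-1}f$. By the Feynman-Kac formula and dominated convergence, $u_n\to u=\int_0^\infty e^{-pt}S_tf\,dt$ in $\mathcal H$.

Testing the equation for $u_n$ against $u_n$ bounds both $\|u_n\|_{\mathcal V}$ and $n\|\mathbf 1_{\{r\neq c\}}u_n\|^2$. So $u_n\rightharpoonup u$ in $\mathcal V$, and $u\in\mathcal V_c$. Testing against $v\in\mathcal V_c$ gives $\mathcal E(u,v)+p(u,v)=(f,v)$, that is, $u=(p+A_c)^{-1}\Pi_cf$. By uniqueness of Laplace transforms and separability, $S_t=e^{-tA_c}\Pi_c$ for almost every $t$. The semigroup property extends this to every $t>0$.

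Put $q_t=\sup_{x\in\mathcal O}S_t1(x)$. Since $c\ne0$ and terminal states earn nothing, $q_t\le p_c(t)\le q_{t-1}$ for $t\geq1$. The third condition of Assumption 1 gives

$$
q_{t+1}\le C\|S_t1\|\le C'\|S_t\|,\qquad\|S_{t+1}\|\le Cq_t .
$$

So $p_c(t)$, $q_t$ and $\|S_t\|$ have the same exponential rate, and (T1) proves the first claim.

Now let $\lambda=\lambda(c)<\infty$. The operator $S_t$ is compact and positive, with spectral radius $e^{-\lambda t}$. If $\lambda+i\theta$ is an eigenvalue of $A_c$, then (T2) shows that $e^{-i\theta t}$ is a root of unity for every $t>0$. This forces $\theta=0$.

Finally, $q_{t+1}^2\le C\|S_t1\|^2\le Cq_t\int S_t1\,dm$, so $\int S_t1\,dm\ge e^{-\lambda t+o(t)}$. On the event defining $S_t$ we have $|\beta G-c|\le2\|r\|_\infty e^{-\beta t}$. This gives (6). ∎

**Lemma 2.** *For each $L<\infty$, only finitely many $c\neq0$ admit $u\in\mathcal V_c$ with $\|u\|=1$ and $\|u\|_{\mathcal V}\le L$.*

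*Proof.* Such vectors are orthonormal in $\mathcal H$ for distinct $c$, and bounded subsets of $\mathcal V$ are precompact in $\mathcal H$. ∎

We will treat $\zeta=1/\beta$ as a complex parameter. Since $\mathcal E$ is bounded, there is $\theta_0\in(0,\pi/3)$ such that, on the sector $\Sigma=\{\zeta\ne0:|\arg\zeta|<\theta_0\}$,

$$
\operatorname{Re}\zeta\mathcal E(u,u)\ge|\zeta|\big(\tfrac\kappa2\|u\|_{\mathcal V}^2-\omega\|u\|^2\big). \tag{7}
$$

Set $\ell_\zeta(c)=\inf\operatorname{Re}(\zeta\operatorname{spec}A_c)$. By Lemma 1, $\ell_{1/\beta}(c)=\lambda(c)/\beta$. The next lemma turns this spectral bound into an energy inequality, which is not immediate when $\mathcal E$ is nonsymmetric.

**Lemma 3.** *Let $\zeta\in\Sigma$, $c\neq0$ and $\Lambda<\ell_\zeta(c)$. There is a self-adjoint operator $\mathsf M\ge1$ on $\mathcal H$, bounded on both $\mathcal H$ and $\mathcal V$, with $(r-c)\mathsf M=r-c$, and there are $\kappa_1,C>0$ such that*

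$$
\operatorname{Re}\zeta\mathcal E(u,\mathsf Mu)\ \ge\ \Lambda(u,\mathsf Mu)+\kappa_1\|u\|_{\mathcal V}^2-C\|(r-c)u\|_*^2\qquad(u\in\mathcal V). \tag{8}
$$

*Proof.* Let $R_t=e^{-t\zeta A_c}\Pi_c$, and define the Lyapunov operator

$$
\mathsf B=\int_0^\infty e^{2\Lambda t}R_t^*R_t\,dt .
$$

By (T1), for some $\Lambda'>\Lambda$ we have $\|R_t\|\le Ce^{-\Lambda't}$ and $\|R_t^*\|_{\mathcal H\to\mathcal V_c}\le C(1+t^{-1/2})e^{-\Lambda't}$. Hence $\mathsf B$ is self-adjoint, nonnegative and bounded from $\mathcal H$ into $\mathcal V_c$. In particular, $(r-c)\mathsf B=0$. For $u\in D(A_c)$,

$$
\operatorname{Re}\zeta\mathcal E(u,\mathsf Bu)-\Lambda(u,\mathsf Bu)=-\frac12\int_0^\infty\frac d{dt}\Big(e^{2\Lambda t}\|R_tu\|^2\Big)dt=\frac12\|u\|^2 .
$$

By density, the two outer expressions agree on all of $\mathcal V_c$.

Take $K=2\big|\Lambda+\omega|\zeta|\big|$, $\mathsf M=1+K\mathsf B$ and $\kappa_1=\kappa|\zeta|/4$. By (7),

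$$
\operatorname{Re}\zeta\mathcal E(u,\mathsf Mu)-\Lambda(u,\mathsf Mu)\ge2\kappa_1\|u\|_{\mathcal V}^2+b(u),
$$

where

$$
b(u)=K\big[\operatorname{Re}\zeta\mathcal E(u,\mathsf Bu)-\Lambda(u,\mathsf Bu)\big]-(\Lambda+\omega|\zeta|)\|u\|^2 .
$$

We have $b\ge0$ on $\mathcal V_c$. Also, $b$ is weakly sequentially continuous on $\mathcal V$: if $u_n\rightharpoonup u$ in $\mathcal V$, then $u_n\to u$ in $\mathcal H$, and so $\mathsf Bu_n\to\mathsf Bu$ in $\mathcal V$.

If (8) failed for every $C$, there would be $u_n$ with $\|u_n\|_{\mathcal V}=1$ and $b(u_n)<-\kappa_1-n\|(r-c)u_n\|_*^2$. As $b(u_n)$ is bounded, $(r-c)u_n\to0$ in $\mathcal V^*$. A weak subsequential limit $u$ would then lie in $\mathcal V_c$ and satisfy $b(u)\le-\kappa_1$, a contradiction. ∎

### A.3 Complex Discount Rates

We now measure returns by $y=\beta z$. A prime denotes a derivative in $y$ or in $\xi$.

**Proposition 1.** *There are $\mathcal V$-valued tempered distributions $w_\zeta$ on $\mathbb R$, for $\zeta\in\Sigma$, with the following properties.*

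1. *For real $\zeta=1/\beta$, we have $w_\zeta(x,y)=\mathsf P_x(\beta G\le y)-\mathbf 1_{\{y\ge0\}}$.*
2. *Near each point of $\Sigma$, the map $\zeta\mapsto w_\zeta$ is bounded and holomorphic into $H^{-N}(\mathbb R;\mathcal V)$ for some $N$.*
3. *As $\mathcal V^*$-valued distributions,*

$$
\zeta Aw_\zeta+(r-y)w_\zeta'=-r\,\delta_0. \tag{9}
$$

*Proof.* Put $b_0=1$ and $b_k=(k+\zeta A)^{-1}(rb_{k-1})$, and define

$$
\hat w_\zeta(\xi)=-\sum_{k\ge1}(-i\xi)^{k-1}b_k .
$$

For $t\ge1$ we have $|Q_tf|\le C_1\|f\|$, so $(Q_t)$ is uniformly bounded on $\mathcal H$. Hence $\|(k+\zeta A)^{-1}\|\le C/k$ on $\Sigma$, and $\|b_k\|\le C^{k+1}/k!$. Since $\zeta Ab_k=rb_{k-1}-kb_k$, the series converges in $D(A)\subset\mathcal V$, locally uniformly in $(\zeta,\xi)\in\Sigma\times\mathbb C$. Comparing coefficients gives

$$
\zeta A\hat w_\zeta+i\xi r\hat w_\zeta+(\xi\hat w_\zeta)'=-r. \tag{10}
$$

For real $\xi$, let $e=\|\hat w_\zeta\|^2$. Pair (10) with $\hat w_\zeta$ and take real parts. The term containing $i\xi r$ drops out, and (7) gives

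$$
\tfrac12\xi e'+\tfrac\kappa2|\zeta|\,\|\hat w_\zeta\|_{\mathcal V}^2\le\omega|\zeta|e+\|r\|^2 .
$$

For $N\ge1+\omega|\zeta|$ and $\xi\ge1$, it follows that

$$
\tfrac12(\xi^{1-2N}e)'+\tfrac\kappa2|\zeta|\,\xi^{-2N}\|\hat w_\zeta\|_{\mathcal V}^2\le\xi^{-2N}\|r\|^2 .
$$

Integrating, and treating $\xi\le-1$ in the same way, bounds $\int\langle\xi\rangle^{-2N}\|\hat w_\zeta\|_{\mathcal V}^2\,d\xi$ locally uniformly in $\zeta$. So $\hat w_\zeta$ is the Fourier transform of some $w_\zeta\in H^{-N}(\mathbb R;\mathcal V)$. The pairings of $\hat w_\zeta$ with compactly supported functions are holomorphic in $\zeta$. Together with the local bound, this gives property 2. Equation (10) is the Fourier transform of (9).

For $\zeta=1/\beta$, we may replace $P_t$ by $Q_t$ in (5), because $r$ vanishes on terminal states. This shows that $b_k(x)=\mathbf E_x(\beta G)^k/k!$. Hence $\hat w_\zeta(\xi)(x)=-\mathbf E_x\int_0^{\beta G}e^{-i\xi y}\,dy$, which is property 1. ∎

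### A.4 The Local Estimate

We say that $w$ is $H^s(\mathcal V)$ *near* $c$ if $\chi w\in H^s(\mathbb R;\mathcal V)$ for all smooth $\chi$ supported in some neighborhood of $c$.

**Proposition 2.** *Let $\zeta\in\Sigma$, $c\ne0$ and $0<s<\ell_\zeta(c)+\frac12$. Then $w_\zeta$ is $H^s(\mathcal V)$ near $c$.*

*Proof.* Take $\mathsf M$ from Lemma 3 with $\Lambda=s-\frac12$. Within this proof, write $w$ for $w_\zeta$, and write $r$ and $y$ for $r-c$ and $y-c$. Near $y=0$, equation (9) then reads $\zeta Aw+(r-y)w'=0$.

We prove that for any real $s'\le s$, if $w$ is $H^{s'-1}(\mathcal V)$ near $0$, then it is $H^{s'}(\mathcal V)$ near $0$. Since $w\in H^{-N}(\mathbb R;\mathcal V)$, finitely many such steps prove the proposition.

*Step 1: localization.* Near $0$ we have $((r-y)w)'=-\zeta Aw-w$. Both $(r-y)w$ and its derivative are therefore $H^{s'-1}(\mathcal V^*)$ near $0$, so $(r-y)w$ is $H^{s'}(\mathcal V^*)$ near $0$.

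Let $\chi\in C_c^\infty((-\delta,\delta))$ equal $1$ near $0$, with $\delta$ small, and put

$$
u=\chi w,\qquad g=\chi'\,(r-y)w,\qquad h=\chi\,(r-y)w .
$$

Then $u\in H^{s'-1}(\mathbb R;\mathcal V)$ and $g,h\in H^{s'}(\mathbb R;\mathcal V^*)$, while $\zeta Au+(r-y)u'=g$. Since $u$ has compact support, $U=\hat u$ is a smooth $\mathcal V$-valued function. It satisfies

$$
\zeta AU+i\xi rU+U+\xi U'=\hat g,\qquad rU=\hat h+iU'. \tag{11}
$$

*Step 2: an energy inequality.* Let $e=(U,\mathsf MU)\ge0$. Pair the first equation in (11) with $\mathsf MU$. Since $r\mathsf M=r$, the number $(rU,\mathsf MU)=(U,rU)$ is real. Taking real parts gives

$$
\operatorname{Re}\zeta\mathcal E(U,\mathsf MU)+e+\tfrac12\xi e'=\operatorname{Re}\langle\hat g,\mathsf MU\rangle .
$$

Now apply (8), the second equation in (11), and Young's inequality:

$$
\tfrac12\xi e'+\big(s+\tfrac12\big)e+\tfrac{\kappa_1}2\|U\|_{\mathcal V}^2\le C\big(\|\hat g\|_*^2+\|\hat h\|_*^2+\|U'\|_{\mathcal V}^2\big). \tag{12}
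$$

The constant $C$ does not depend on $\delta$ or $\chi$.

For $0<\varepsilon\le\delta$, let $\rho(\xi)=\langle\delta\xi\rangle^{2s'}\langle\varepsilon\xi\rangle^{-2}$. Since $s>0$ and $s'\le s$, we have $\xi\rho'\le2s\rho$, and therefore

$$
\rho\Big(\tfrac12\xi e'+\big(s+\tfrac12\big)e\Big)\ge\tfrac12(\xi\rho e)' .
$$

The right side has nonnegative integral over every interval $[-R,R]$. Multiplying (12) by $\rho$, integrating and letting $R\to\infty$, we find

$$
\frac{\kappa_1}2\int\rho\|U\|_{\mathcal V}^2\le C\int\rho\big(\|\hat g\|_*^2+\|\hat h\|_*^2\big)+C\int\rho\|U'\|_{\mathcal V}^2. \tag{13}
$$

The left side is finite because $u\in H^{s'-1}(\mathbb R;\mathcal V)$.

*Step 3: absorption.* Fix $\psi\in C_c^\infty(\mathbb R)$ with $\psi(y)=-iy$ on $[-1,1]$. Then $-iyu=\delta\psi(y/\delta)u$, so $U'=k_\delta*U$ with $k_\delta(\xi)=(2\pi)^{-1}\delta^2\hat\psi(\delta\xi)$. Since $\varepsilon\le\delta$, Peetre's inequality gives

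$$
\rho(\xi)^{1/2}\le C_{s'}\langle\delta\xi_1\rangle^{|s'|+1}\rho(\xi-\xi_1)^{1/2}.
$$

The integral $\int|k_\delta(\xi_1)|\langle\delta\xi_1\rangle^{|s'|+1}d\xi_1$ is a constant multiple of $\delta$. Young's convolution inequality therefore gives

$$
\int\rho\|U'\|_{\mathcal V}^2\le C'_{s'}\,\delta^2\int\rho\|U\|_{\mathcal V}^2,
$$

with $C'_{s'}$ independent of $\delta$, $\varepsilon$ and $\chi$.

Choose $\delta$ so small that $CC'_{s'}\delta^2\le\kappa_1/4$. The last term of (13) is then absorbed by the left side. The remaining term stays bounded as $\varepsilon\downarrow0$, because $g,h\in H^{s'}(\mathbb R;\mathcal V^*)$. Monotone convergence gives $u\in H^{s'}(\mathbb R;\mathcal V)$. ∎

### A.5 Proof of Theorem 2

Write $c=\beta z$. If a terminal state exists, then $\lambda(0)=0=\alpha(0)$, because that state earns zero reward forever. If none exists, replacing $r$ by $r+1$ translates both $\beta G$ and the argument of $\lambda$ by $1$. It therefore suffices to treat $c\ne0$.

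**(a)** A normalized eigenvector $u$ of $A_c$ with eigenvalue $\nu$ satisfies $\kappa\|u\|_{\mathcal V}^2\le\operatorname{Re}\nu+\omega$. The claim follows from Lemmas 1 and 2.

**(b)** Let $s\in(0,\lambda(c)/\beta)$ be a non-integer, and put $W(x,z)=F(x,z)-\mathbf 1_{\{z\ge0\}}$. Apply Propositions 1 and 2 with $\zeta=1/\beta$. They give a cutoff $\chi$, equal to $1$ on an open interval $J'\ni c/\beta$ with $0\notin J'$, such that $\chi W\in H^{s+1/2}(\mathbb R;\mathcal H)$.

By Fubini's theorem, $n(x)=\|\chi W(x,\cdot)\|_{H^{s+1/2}}$ belongs to $L^2(m)$. Sobolev embedding and the right-continuity of $W(x,\cdot)$ give $\|W(x,\cdot)\|_{C^s(J')}\le Cn(x)$.

To obtain a bound at every state, choose an open interval $J\ni c/\beta$ with $\overline J\subset J'$. Since $r$ is bounded, there is a deterministic $t>0$ such that $\overleftarrow G_t(J)\subset J'$ on every path. For $z\in J$, the numbers $z$ and $\overleftarrow G_t(z)$ then have the same sign. We also have $\{G\le z\}=\{G_t\le\overleftarrow G_t(z)\}$, and $W=0$ at terminal states. The Markov property therefore gives

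$$
W(x,z)=\mathbf E_x\big[W(X_t,\overleftarrow G_t(z));\ t<T\big],\qquad z\in J .
$$

The map $\overleftarrow G_t$ is affine with slope $e^{\beta t}$. Hence $\|W(x,\cdot)\|_{C^s(J)}\le C\,Q_tn(x)\le CC_t\|n\|$ for every $x\in\mathcal O$, which proves (4).

**(c)** By (b), we may assume $\lambda=\lambda(c)<\infty$. We prove the stronger statement that

$$
\overline F(y)=\int\mathsf P_x(\beta G\le y)\,m(dx)
$$

is not $C^s$ near $c$ for any non-integer $s>\lambda/\beta$.

Suppose that it is. If $\lambda<\beta$, we may take $s<1$, and the left side of (6) is then $O(\varepsilon^s)$. If $c\in\{\inf r,\sup r\}$, then $\overline F$ is constant on one side of $c$, and Taylor's theorem gives the same bound. Either case contradicts (6).

**(d)** Equality follows from (b) when $\lambda(c)=\infty$. By (a), only countably many other levels exist. Fix one, and write $\lambda=\lambda(c)<\infty$.

*Step 1: a spectral bound.* Choose $L$ with $\kappa L^2/2-\omega\ge\lambda$. By Lemma 2, there is an open interval $I\ni c$, with $0\notin I$, such that for $c'\in I\setminus\{c\}$ every normalized vector of $\mathcal V_{c'}$ has $\mathcal V$-norm greater than $L$.

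Let $\nu$ be an eigenvalue of some $A_{c'}$ with $c'\in I$, and let $u$ be a normalized eigenvector. If $\|u\|_{\mathcal V}>L$, then (7) gives $\operatorname{Re}\zeta\nu\ge\lambda|\zeta|$. Otherwise $c'=c$ and $|\nu|\le CL^2$, which leaves finitely many eigenvalues. By Lemma 1, each of them either equals $\lambda$ or has real part greater than $\lambda$. Hence there is an open sector $\Sigma'\subseteq\Sigma$, containing $(0,\infty)$, such that

$$
\ell_\zeta(c')\ge\lambda\operatorname{Re}\zeta\qquad(c'\in I,\ \zeta\in\Sigma'). \tag{14}
$$

*Step 2: the maximum principle.* Fix $\chi\in C_c^\infty(I)$ equal to $1$ near $c$. With the dyadic blocks $\Delta_j$ of (T3), put

$$
f_\zeta=\chi\int w_\zeta\,dm,\qquad v_j(\zeta)=\frac1j\log_2\|\Delta_jf_\zeta\|_\infty,\qquad v=\limsup_{j\to\infty}v_j .
$$

By Proposition 1 and (T3), $\Delta_jf_\zeta$ is holomorphic in $\zeta$ with values in $L^\infty$, and the $v_j$ are locally uniformly bounded above. By (T4), each $v_j$ is subharmonic, and so is the upper semicontinuous regularization $v^*$ of $v$.

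Proposition 2, (14) and a partition of unity show that $f_\zeta\in H^s$ for every $s<\lambda\operatorname{Re}\zeta+\frac12$. By (T3), $v(\zeta)\le-\lambda\operatorname{Re}\zeta$ on $\Sigma'$. Since this bound is continuous, it also holds for $v^*$.

Now take a real $\zeta>0$ with $\lambda\zeta<1$. Near $c$, the function $f_\zeta$ differs from $\overline F$ by a constant. The statement proved in (c), together with (T3), gives $v(\zeta)\ge-\lambda\zeta$. Thus the nonpositive subharmonic function $v^*+\lambda\operatorname{Re}\zeta$ vanishes at an interior point of the connected set $\Sigma'$. By the maximum principle, it vanishes identically. By (T4),

$$
v(\zeta)=-\lambda\operatorname{Re}\zeta\quad\text{outside a set }N_{c,\chi}\text{ of Hausdorff dimension zero.}
$$

*Step 3: the exceptional set.* Fix a sequence of such cutoffs $\chi_n$ whose supports shrink to $c$. Suppose that $\alpha(c/\beta)>\lambda/\beta$. Then for some $n$, the corresponding $f_{1/\beta}$ lies in $C^s$ with $s>\lambda/\beta$. So $v(1/\beta)\le-s$, and $1/\beta\in N_{c,\chi_n}$.

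Let $\Gamma$ be the image under $\zeta\mapsto e^{-1/\zeta}$ of the positive reals in the countable union $\bigcup_{c,n}N_{c,\chi_n}$. This set has Hausdorff dimension zero, and equality holds in (4) for all $\gamma\notin\Gamma$. ∎

### A.6 Proofs of the Corollaries

*Proof of Corollary 1.* Off $\mathcal Z_1$ we have $\alpha>1$. So $F(x,\cdot)$ is bounded in $C^{1+\epsilon}$ near each such point for some $\epsilon>0$, uniformly in $x$. Let $\varphi$ in (3) run through an approximate identity at $z\notin\mathcal Z_1$. Both integrals converge uniformly in $x$, which gives $\mathscr LF(\cdot,z)=(r-\beta z)\partial_zF(\cdot,z)$.

The singular part of $\eta(x)$ is carried by the finite set $\mathcal Z_1$, so it remains to compute the atoms. Since no $\eta(x')$ has an atom off $\mathcal Z_1$, the Markov property gives

$$
\mathsf P_x\big(G=z,\ \overleftarrow G_t(z)\notin\mathcal Z_1\big)=\mathbf E_x\big[\eta\big(X_t,\{\overleftarrow G_t(z)\}\big);\ \overleftarrow G_t(z)\notin\mathcal Z_1\big]=0 .
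$$

Almost surely on $\{G=z\}$, the continuous path $G_t=\overleftarrow G_t(z)$ therefore lies in a finite set at all rational times, and so it is constant. Its derivative is $\beta z-r(X_t)$, so $r(X_t)=\beta z$ for almost every $t$. Conversely, that event implies $G=z$. ∎

*Proof of Corollary 2.* Here $T<\infty$ almost surely, so an a.e. constant reward stream must be zero. The first claim follows from Corollary 1. Note also that $0\in\mathcal Z_1$.

Suppose that $\mathscr Lu=g$, where $u$ and $g$ are bounded and vanish on terminal states. Then $u\in D(A)$ and $Au=-g$. The killed diffusion is strong Feller and $Q_tu\to u$ uniformly, so $u$ is continuous on $\mathcal O$. Interior elliptic regularity (Gilbarg and Trudinger, 2001, Chapters 8–9) gives

$$
\|u\|_{C^{1,1/2}(K)}\le C_K(\|u\|_\infty+\|g\|_\infty) \tag{15}
$$

for each closed ball $K\subset\mathcal O$.

All bounds below are local in $(x,z)$. For $z\notin\mathcal Z_1$, apply (15) to $u=W(\cdot,z)$. This shows that $F$ is Lipschitz in $x$. It is also $C^{1+\epsilon}$ in $z$, so comparison with a difference quotient of step $h$ gives

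$$
|\partial_zF(x,z)-\partial_zF(x',z)|\le Ch^\epsilon+C|x-x'|/h .
$$

Taking $h=|x-x'|^{1/2}$ shows that $\partial_zF$ is jointly Hölder.

On $\mathcal U$, the coefficients of the equation and its right side $(r-\beta z)\partial_zF$ are thus Hölder in $x$. Schauder theory shows that $F(\cdot,z)$ is a classical solution, bounded in $C^{2,\epsilon'}$ for some $\epsilon'>0$, locally uniformly in $z$. By the Arzelà-Ascoli theorem and the continuity of $F$, its first two $x$-derivatives are jointly continuous.

Off $\mathcal Z_2$ we have $\alpha>2$, so we may differentiate the equation in $z$:

$$
\mathscr L\,\partial_zF=(r-\beta z)\partial_z^2F-\beta\,\partial_zF .
$$

Applying (15) to $\partial_zF$, the same two arguments show that $\nabla_x\partial_zF$ and $\partial_z^2F$ are jointly continuous. Hence $F$ is $C^2$. ∎

## Appendix B. Tools from Analysis

### B.1 Standard Results

**(T1) Forms** (Ouhabaz, 2005, Chapter 1; Engel and Nagel, 2000, §IV.3). Let a bounded form satisfy the first condition of Assumption 1 on a Hilbert space $\mathcal V_0$ embedded densely and compactly in $\mathcal H_0$. Its operator $A_0$ has compact resolvent, and $D(A_0)$ is dense in $\mathcal V_0$. The semigroup $e^{-tA_0}$ is analytic, and its adjoint is generated by the adjoint form. Moreover,

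$$
\|e^{-tA_0}\|_{\mathcal H_0\to\mathcal V_0}\le Ct^{-1/2}\quad(0<t\le1),\qquad\lim_{t\to\infty}\frac1t\log\|e^{-tA_0}\|=-\inf\operatorname{Re}\operatorname{spec}A_0 .
$$

**(T2) Peripheral eigenvalues** (Krein-Rutman; Schaefer, 1974, §V.4). If a compact positivity-preserving operator on $L^2$ has spectral radius $\varrho>0$, then each eigenvalue of modulus $\varrho$ is $\varrho$ times a root of unity.

**(T3) Dyadic blocks** (Bahouri et al., 2011, Chapter 2). Let $\Delta_j$ be the Littlewood-Paley projection to frequencies $|\xi|\asymp2^j$ on $\mathbb R$, for $j\ge1$. For every real $s$, we have $\|\Delta_jf\|_\infty\le C_s2^{j(1/2-s)}\|f\|_{H^s}$. For non-integer $s>0$, the space $H^{s+1/2}$ embeds in $C^s$, and a compactly supported distribution $f$ lies in $C^s$ if and only if $\|\Delta_jf\|_\infty=O(2^{-js})$.

**(T4) Subharmonic functions** (Ransford, 1995). The logarithm of the norm of a holomorphic Banach-valued function is subharmonic, where the constant $-\infty$ is allowed. Let $v_j$ be subharmonic and locally uniformly bounded above, and let $v=\limsup v_j$. By the Brelot-Cartan theorem (ibid., §3.4), the upper semicontinuous regularization $v^*$ is subharmonic and equals $v$ outside a Borel polar set. Borel polar sets have Hausdorff dimension zero.

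### B.2 Elliptic Diffusions Are Coercive

For (2), let $m$ be Lebesgue measure, $\mathcal V=H_0^1(\mathcal O)$, $a=\sigma\sigma^\top$, and

$$
\mathcal E(u,v)=\int_{\mathcal O}\Big(\tfrac12a\nabla u\cdot\nabla\bar v+\big(\tfrac12\operatorname{div}a-\mu\big)\cdot\nabla u\;\bar v\Big)dx .
$$

The embedding is compact by Rellich's theorem. The first condition of Assumption 1 follows from ellipticity and the boundedness of $\frac12\operatorname{div}a-\mu$.

For the second condition, suppose first that $\mathcal O$ is smooth. The resolvent equation with bounded data has a solution in $W^{2,p}\cap W_0^{1,p}$ for every finite $p>1$ (Gilbarg and Trudinger, 2001, Theorem 9.15). The Itô-Krylov formula identifies this solution with the resolvent of $Q_t$. For general $\mathcal O$, exhaust it by smooth open sets $\mathcal O_n$. Their exit times increase to $T$, and $\bigcup_nH_0^1(\mathcal O_n)$ is dense in $\mathcal V$, so both resolvents pass to the limit.

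For the third condition, the driftless diffusion on $\mathbb R^d$ has a bounded transition density at each positive time (Friedman, 1964, Chapter 1). Since $\sigma^\top a^{-1}\mu$ is bounded, Girsanov's theorem and the Cauchy-Schwarz inequality give $Q_t|f|(x)\le C_t\|f\|$.
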